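# The Cramér–Rao Bound of Downsampled OFDM Channel Estimation with a Constant Number of Samples per Tap

Claude

*Autonomous unpublished manuscript*

***Abstract*—An OFDM receiver whose ADC is slower than the transmitter's DAC observes $M$ equally spaced samples of the circular convolution of a length-$N$ pilot with an $S$-tap channel. We ask what this structure costs in the known-support Cramér–Rao lower bound (CRLB). Assume that $M$ divides $N$, that all subcarriers carry independent Gaussian symbols or all carry independent random-phase symbols, and that $M\ge CS$ for a large absolute constant $C$. We prove that, for every fixed set of on-grid delays, the pilot-averaged CRLB of each tap is $\frac{\sigma^2}{M}\big(1+\frac SM-\kappa\frac SN+O(\frac{S^2}{M^2})\big)$, with $\kappa=0$ for Gaussian symbols and $\kappa=1$ for random phases. An i.i.d. Gaussian sensing matrix gives $\sigma^2/(M-S)$. No logarithmic oversampling is needed, although with Gaussian symbols the sensing matrix can be arbitrarily ill conditioned in this regime. The main tool is a dimension-free bound on the expected normalized trace of an inverse Gram matrix. It holds for independent rows with different, possibly singular covariances, provided that they satisfy a small-ball condition and have sufficiently small expected energy after whitening. We also show that an energy bounded away from one does not suffice.**

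## I. Introduction

A coherent receiver for orthogonal frequency division multiplexing (OFDM) must learn the multipath channel from pilots before it can equalize. Meng, Yin, Li, Nguyen and Han [1] proposed to refine the delay resolution by running the transmitter's digital-to-analog converter (DAC) faster than the receiver's analog-to-digital converter (ADC). The sensing matrix is then a uniformly downsampled random convolution. In their simulations it performs like an i.i.d. Gaussian matrix. Their benchmark is the Cramér–Rao lower bound (CRLB) with known tap locations, which they evaluate numerically.

How large is this benchmark, on average over the pilot, for the least favorable delay profile? The known-support CRLB is the exact error of least squares on the true support. It is also the CRLB for unbiased sparse estimation when the number of taps is known [2]. Its average is a bound of Miller–Chang type [3]. For an i.i.d. complex Gaussian matrix with $M$ rows and $S<M$ active columns, the average is $\sigma^2/(M-S)$ per tap [4].

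Two lines of work bear on the question. The first studies random convolution in compressive sensing [5]. With arbitrary fixed sampling, $M\gtrsim S\log^2S\log^2N$ samples give the restricted isometry property [6], and random sampling permits better recovery bounds [7]. For one fixed support, $M\gtrsim S\log^2S$ samples give good conditioning [8]. These results require logarithmic oversampling. They also discard an exceptional set of pilots, so they do not show that the average CRLB is finite.

The second line studies averaged inverse information matrices directly. Mourtada [9], extending a method of Oliveira [10], treats i.i.d. rows under a small-ball condition. For OFDM sensing, Liu et al. [11] compare waveforms in the large-sample regime, and Chen [12] bounds the gap between QAM and PSK at the full sampling rate. In the system of [1], aliased subcarriers can cancel each other, and the independent rows are not identically distributed.

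We answer the question when $M$ is at least a large constant times $S$, for both pilot types of [1] with all subcarriers active. For every fixed on-grid delay profile, Gaussian pilots attain the i.i.d. Gaussian value up to a relative error $O(S^2/M^2)$. Random phases change the first-order correction from $S/M$ to $S/M-S/N$ (Theorem 2). We also bound the probability of drawing a poor pilot (Theorem 3). These results cannot be obtained by bounding the smallest eigenvalue, which may tend to zero. We derive them from a general inequality for independent rows (Theorem 1), which to our knowledge is new.

Section II sets up the model, and Section III proves the general inequality. Section IV applies it to the CRLB. Section V shows that the inequality fails near critical sampling, and Section VI concludes.

## II. OFDM System Model

Let $N=LM$, where the integer $L\ge1$ is the ratio of the DAC speed to the ADC speed, and let $\omega=e^{2\pi i/N}$. The pilot symbols $X(f)$, $f\in\mathbb Z_N$, are i.i.d. and of one of the two types in [1]:

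- type (i): standard complex Gaussian;
- type (ii): uniform on the unit circle.

Put $\kappa=2-\mathbb E|X(f)|^4$, which is $0$ for type (i) and $1$ for type (ii). The transmitted signal is $x_n=N^{-1/2}\sum_fX(f)\omega^{fn}$.

The channel $h$ is supported on a set $T\subset\mathbb Z_N$ of size $S\ge1$. This set is arbitrary but does not depend on the pilot. After the cyclic prefix is removed, the receiver has

$$y=\phi_Th_T+\xi,\qquad \phi_T=(x_{Lm-t})_{m\in\mathbb Z_M,\ t\in T},\qquad \xi\sim\mathcal{CN}(0,\sigma^2I).$$

With $G=\phi_T^*\phi_T/M$, the known-support bounds are

$$\mathrm{CRLB}(h_t)=\frac{\sigma^2}{M}(G^{-1})_{tt},\qquad \mathrm{CRLB}(h_T)=\frac{\sigma^2}{M}\operatorname{tr}G^{-1}. \tag{1}$$

We set $\operatorname{tr}G^{-1}=\infty$ when $G$ is singular.

Apply the unitary $M$-point DFT to $\phi_T/\sqrt M$. Row $k$ of the result is $z_k^*$, where

$$z_k=\sum_{f\equiv k\ (\mathrm{mod}\ M)}\overline{X(f)}\,b_f,\qquad b_f=N^{-1/2}(\omega^{ft})_{t\in T}. \tag{2}$$

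Different bins $k$ use disjoint sets of subcarriers, so the $z_k$ are independent. Their second moments are $\Sigma_k=\mathbb Ez_kz_k^*=\sum_{f\equiv k}b_fb_f^*$, and

$$G=\sum_kz_kz_k^*,\qquad \sum_k\Sigma_k=I,\qquad (\Sigma_k)_{tt}=\frac1M,\qquad \operatorname{tr}\Sigma_k=\frac SM. \tag{3}$$

Below, $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the positive semidefinite order. The letters $C,c$ denote positive absolute constants that may change from line to line.

## III. Inverse Gram Matrices with Independent Rows

### A. Motivation

Take type (i) pilots, let $Q=M/S\ge2$ be an integer, and let $T$ be the comb of all multiples of $N/S$. Then $b_f$ depends only on $f$ modulo $S$, and different residues give orthogonal vectors. By (2), the $S$ eigenvalues of $G$ are independent, and each is the average of $Q$ independent standard exponential variables. Each eigenvalue therefore satisfies

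$$\mathbb P(\text{eigenvalue}<s)\ge(s/2)^Q,\qquad 0<s\le1. \tag{4}$$

Hence $\lambda_{\min}(G)\to0$ in probability whenever $S\to\infty$ and $M=o(S\log S)$.

On the other hand, the reciprocal of each eigenvalue has mean $Q/(Q-1)$. Thus $\mathbb E\,\mathrm{CRLB}(h_T)=\sigma^2S/(M-S)$, exactly the i.i.d. Gaussian value. To cover all delay profiles, we need a method that bounds the trace of $G^{-1}$ without bounding its norm.

### B. The Small-Ball Condition

Let $0<\alpha\le1$ and $K\ge1$. Call a random vector $z\in\mathbb C^S$ with finite $\Sigma=\mathbb Ezz^*$ *$(\alpha,K)$-regular* if

$$\mathbb E|z^*v|^{-2\alpha}\le K(v^*\Sigma v)^{-\alpha}\quad\text{whenever } v^*\Sigma v>0. \tag{5}$$

The vector need not be centered, and $\Sigma$ may be singular. Rescaling $z$ preserves (5).

### C. A Dimension-Free Bound

In this subsection $z_1,\dots,z_M$ are any independent $(\alpha,K)$-regular vectors with $\sum_k\Sigma_k\succeq I$ and $\operatorname{tr}\Sigma_k\le\varepsilon$, and $G=\sum_kz_kz_k^*$.

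We first outline the proof. Given the rows, we draw a test vector $v$ whose mean squared length dominates a regularized $\operatorname{tr}G^{-1}$. Its observed and expected powers in row $k$ are

$$p_k=|z_k^*v|^2,\qquad q_k=v^*\Sigma_kv.$$

We show that $\sum_kp_k$, restricted to rows of typical length, is on average at most a constant times $S+\varepsilon\|v\|^2$. We then show that $q_k$ is on average at most a constant times $p_k$, even though $v$ depends on $z_k$. Since $\|v\|^2\le\sum_kq_k$, these two facts bound $\|v\|^2$ when $\varepsilon$ is small.

Fix $s>0$ and put $\beta=\alpha/2$. For weights $a\in(0,\infty)^M$, let

$$G_a=\sum_ka_kz_kz_k^*,\qquad V_a=(G_a+sI)^{-1}.$$

For fixed rows, let $\langle\cdot\rangle$ denote expectation over $(a,v)\in(0,\infty)^M\times\mathbb C^S$ under the probability density proportional to

$$e^{-v^*(G_a+sI)v}\prod_ka_k^{\beta-1}e^{-a_k}. \tag{6}$$

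Three properties can be read off from (6):

- (P1) Given $a$, the vector $v$ is $\mathcal{CN}(0,V_a)$.
- (P2) Given $v$, the weight $a_k$ is a gamma variable with mean $\beta/(1+p_k)$.
- (P3) The marginal density of $v$ is proportional to $e^{-s\|v\|^2}\prod_k(1+p_k)^{-\beta}$.

*Step 1: The test vector dominates the trace.* By (P2), $\langle a_k\rangle\le1$. The function $a\mapsto\operatorname{tr}V_a$ is convex and nonincreasing in each coordinate. Jensen's inequality and (P1) give

$$\operatorname{tr}(G+sI)^{-1}\le\langle\operatorname{tr}V_a\rangle=\langle\|v\|^2\rangle\le S/s. \tag{7}$$

*Step 2: The observed power is small.* Let $\ell_k=z_k^*V_az_k$, and let $\chi_k$ be the indicator of the event $\|z_k\|^2\le4\varepsilon$. Using (P2) and then (P1),

$$\beta\langle p_k\rangle=\langle a_kp_k(1+p_k)\rangle=\langle a_k\ell_k\rangle+2\langle a_k\ell_k^2\rangle.$$

We have $\sum_ka_k\ell_k=\operatorname{tr}(G_aV_a)\le S$. By Cauchy–Schwarz, $\chi_k\ell_k^2\le4\varepsilon\,z_k^*V_a^2z_k$, so

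$$\sum_k\chi_ka_k\ell_k^2\le4\varepsilon\operatorname{tr}(V_aG_aV_a)\le4\varepsilon\operatorname{tr}V_a.$$

Therefore, for every realization of the rows,

$$\beta\sum_k\chi_k\langle p_k\rangle\le S+8\varepsilon\langle\|v\|^2\rangle. \tag{8}$$

*Step 3: One row has bounded influence on the law of $v$.* Fix $k$, condition on the other rows, and write $\mathbb E_k$ for expectation over $z_k$. Let $\mu$ be the probability measure on $\mathbb C^S$ with density proportional to

$$e^{-s\|v\|^2}(1+q_k)^{-\beta}\prod_{j\ne k}(1+p_j)^{-\beta}.$$

This measure does not depend on $z_k$. Define

$$\rho(v)=\Big(\frac{1+q_k}{1+p_k}\Big)^{\beta},\qquad Z=\int\rho\,d\mu.$$

By (P3), $\langle g(v)\rangle=\int g\,(\rho/Z)\,d\mu$ for every $g\ge0$.

Fix $v$ with $q_k>0$ and put $w=p_k/q_k$. Then $\mathbb E_kw=1$ and $\mathbb E_kw^{-\alpha}\le K$. The bound $\rho^2\le\max(1,w^{-\alpha})$ and Jensen's inequality give, respectively,

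$$\mathbb E_k\rho^2\le2K,\qquad \mathbb E_k\rho^{-2}=\mathbb E_k\Big(\frac{1+p_k}{1+q_k}\Big)^\alpha\le1.$$

Both bounds also hold when $q_k=0$, since then $\rho=1$ almost surely. Integrating them against $\mu$ and using $Z^{-2}\le\int\rho^{-2}d\mu$, we get

$$\mathbb E_kZ\le\sqrt{2K},\qquad \mathbb E_kZ^{-2}\le1. \tag{9}$$

Cauchy–Schwarz now gives $\mathbb E_k[\rho(v)/Z]\le\sqrt{2K}$ for every $v$. Hence

$$\mathbb E_k\langle q_k\rangle\le\sqrt{2K}\int q_k\,d\mu. \tag{10}$$

*Step 4: The observed power controls the expected power.* Let $\eta=(4K)^{-1/\alpha}$, and again fix $v$ with $q_k>0$. By Markov's inequality, each of the events $\{w<\eta\}$ and $\{\chi_k=0\}$ has probability at most $1/4$.

If $\eta\le w\le1$, then $\rho\ge1$. If $w>1$, then $\rho\ge w^{-\beta}$. In both cases $p_k\rho\ge\eta q_k$. It follows that $\mathbb E_k\sqrt{\chi_kp_k\rho}\ge\frac12\sqrt{\eta q_k}$. By Cauchy–Schwarz and (9),

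$$\mathbb E_k\frac{\chi_kp_k\rho}{Z}\ge\frac{\big(\mathbb E_k\sqrt{\chi_kp_k\rho}\big)^2}{\mathbb E_kZ}\ge\frac{\eta q_k}{4\sqrt{2K}}.$$

Integrate against $\mu$, compare with (10), and average over the other rows. The result is

$$\mathbb E\langle q_k\rangle\le\frac{8K}{\eta}\,\mathbb E\big[\chi_k\langle p_k\rangle\big]. \tag{11}$$

*Step 5: Summation.* Let $\Lambda=8K/(\eta\beta)$. Since $\|v\|^2\le\sum_kq_k$, inequalities (8) and (11) give

$$\mathbb E\langle\|v\|^2\rangle\le\Lambda\big(S+8\varepsilon\,\mathbb E\langle\|v\|^2\rangle\big).$$

The left side is finite by (7), so it is at most $2\Lambda S$ when $\varepsilon\le1/(16\Lambda)$. Letting $s\downarrow0$ in (7) and using monotone convergence proves the following.

**Theorem 1:** Let $z_1,\dots,z_M\in\mathbb C^S$ be independent and $(\alpha,K)$-regular, and let $\Lambda=16K(4K)^{1/\alpha}/\alpha$. If

$$\sum_k\mathbb Ez_kz_k^*\succeq I\qquad\text{and}\qquad\max_k\mathbb E\|z_k\|^2\le\frac1{16\Lambda},$$

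then $\sum_kz_kz_k^*$ is almost surely invertible and

$$\mathbb E\operatorname{tr}\Big(\sum_kz_kz_k^*\Big)^{-1}\le2\Lambda S.$$

### D. Intuitive Explanations

The obvious test vector is the estimation error itself, $v\sim\mathcal{CN}(0,G^{-1})$. Its density contains the factor $e^{-p_k}$, which forces a long $v$ to be almost orthogonal to $z_k$. The observed power then says little about the expected power.

The factor $(1+p_k)^{-\beta}$ rewards orthogonality only by $w^{-\beta}$, which is square integrable by (5). A single row therefore cannot bias $v$ by more than a constant factor. Together the rows still confine $v$, because there are at least $1/\varepsilon$ of them per dimension.

### E. Relationship to Existing Results

For i.i.d. rows, where $\Sigma_k=I/M$, a trace bound of this form follows from Mourtada's estimates on the negative moments of $\lambda_{\min}$ [9]. Condition (5) is his small-ball condition, up to a change of exponent. By Section III-A, such estimates on $\lambda_{\min}$ are false under the hypotheses of Theorem 1. The same example shows that bounding $\lambda_{\min}$ by matrix concentration [13] must cost a factor $\log S$.

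Three ideas in the proof have precedents. Random test vectors underlie the PAC-Bayesian arguments of [9], [10]. Lowering the weights of influential rows is the coherence-reducing reweighting of Cohen et al. [14], and the weights $a_k$ are a randomized analogue. Step 3 is a leave-one-out comparison of Gibbs measures, as in the cavity method [15].

## IV. Cramér–Rao Lower Bound for Random Pilots

We return to the vectors (2) and set $\varepsilon=S/M$. We first verify regularity and split the bins into independent groups. We then compute the average CRLB and bound its tail.

### A. Regularity of the Pilots

**Lemma 1:** For either pilot type, let $Y=\sum_fc_fX(f)$ with $\sum_f|c_f|^2=1$. Then $\mathbb E|Y|^{2j}\le j!$ for all integers $j\ge1$, and $\mathbb E|Y|^{-1/4}\le C$.

*Proof:* By rotation invariance, the expansion of $\mathbb E|Y|^{2j}$ contains only products of moments $\mathbb E|X(f)|^{2i}$, with nonnegative coefficients. Each of these is at most its Gaussian value $i!$. This proves the first claim.

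The characteristic function $\psi(\tau)$ of $\operatorname{Re}X(f)$ is $e^{-\tau^2/4}$ or the Bessel function $J_0(\tau)$. In both cases $\psi(\tau)=1-\tau^2/4+O(\tau^4)$ near zero, $|\psi(\tau)|<1$ for $\tau\ne0$, and $\psi(\tau)=O(|\tau|^{-1/2})$ at infinity. Hence $|\psi(\tau)|\le(1+c\tau^2)^{-1/4}$ for some $c>0$. The characteristic function of $\operatorname{Re}Y$ is $\prod_f\psi(|c_f|\tau)$, and it obeys the same bound. With $g$ a real standard Gaussian variable,

$$\mathbb P(|Y|\le r)\le\sqrt e\;\mathbb Ee^{-(\operatorname{Re}Y)^2/(2r^2)}=\sqrt e\;\mathbb E\prod_f\psi(|c_f|g/r)\le C\sqrt r.$$

Integrating this bound proves the second claim. ∎

Thus every $z_k$ is $(1/8,K)$-regular with an absolute $K$. From now on $\Lambda$ is the corresponding absolute constant in Theorem 1.

Let $D_k=z_kz_k^*-\Sigma_k$ and $q_k(v)=v^*\Sigma_kv$.

**Lemma 2:** We have $\mathbb ED_k^2=\gamma\Sigma_k$, where $\gamma=S/M-\kappa S/N$. For $j=1,2,3$ and deterministic $u,v$,

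$$\mathbb E|v^*D_k^ju|^2\le C\varepsilon^{2j-2}q_k(u)q_k(v). \tag{12}$$

*Proof:* Pairing the four pilot symbols gives

$$\mathbb E(z_kz_k^*)^2=\Sigma_k^2+(\operatorname{tr}\Sigma_k)\Sigma_k-\kappa\sum_{f\equiv k}\|b_f\|^2b_fb_f^*.$$

Since $\|b_f\|^2=S/N$, the first claim follows.

For (12), drop the index $k$, note that $\Sigma\preceq\varepsilon I$, and expand $(zz^*-\Sigma)^j$. The term $v^*\Sigma^ju$ has modulus at most $\varepsilon^{j-1}\sqrt{q(u)q(v)}$. Up to sign, every other term has the form

$$(v^*\Sigma^{i_0}z)(z^*\Sigma^{i_1}z)\cdots(z^*\Sigma^{i_{r-1}}z)(z^*\Sigma^{i_r}u),\qquad r+i_0+\dots+i_r=j.$$

By Lemma 1, the outer factors have $L^8$ norms at most $C\varepsilon^{i_0}\sqrt{q(v)}$ and $C\varepsilon^{i_r}\sqrt{q(u)}$. An inner factor $z^*\Sigma^iz\le\varepsilon^i\|z\|^2$ has $L^8$ norm at most $C\varepsilon^{i+1}$, by Lemma 1 and Minkowski's inequality. There are at most four factors, so Hölder's inequality gives (12). ∎

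### B. Splitting the Frequency Bins

We use the partition theorem of Marcus, Spielman and Srivastava [16], in the form for arbitrary ranks obtained independently by Brändén and M. Cohen.

**Lemma 3 (Theorems 1.3 and 1.4 of [17]):** Let $A_1,\dots,A_m$ be Hermitian positive semidefinite matrices with $\sum_kA_k=I$ and $\operatorname{tr}A_k\le\delta$. Then the indices can be split into two sets, on each of which $\sum A_k\preceq(1/\sqrt2+\sqrt\delta)^2I$.

We iterate this lemma, as in [18]. Let $n$ be a power of two with $n\varepsilon\le c_0:=\min\{2^{-10},1/(32\Lambda)\}$.

Suppose that a set of bins has $H=\sum\Sigma_k\succeq\theta I$, with $\varepsilon/\theta\le1/16$. Apply Lemma 3 to the matrices $H^{-1/2}\Sigma_kH^{-1/2}$, with $\delta=\varepsilon/\theta$. The upper bound for one part is a lower bound for the other, so each part has

$$\sum\Sigma_k\succeq\big(\tfrac12-2\sqrt{\varepsilon/\theta}\big)H\succeq\big(\tfrac\theta2-2\sqrt{\varepsilon\theta}\big)I.$$

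Start with $\theta_0=1$ and set $\theta_{j+1}=\theta_j/2-2\sqrt{\varepsilon\theta_j}$. By induction, as long as $2^j\le n$, we have $\theta_j\le2^{-j}$ and

$$2^j\theta_j\ge1-4\sum_{i<j}\sqrt{2^i\varepsilon}\ge1-10\sqrt{n\varepsilon}\ge\tfrac12.$$

In particular, $\varepsilon/\theta_j\le1/16$ at every stage. We obtain $n$ groups, each with $\sum\Sigma_k\succeq I/(2n)$. Applying Theorem 1 to the vectors $\sqrt{2n}\,z_k$ in each group yields the next lemma.

**Lemma 4:** If $n$ is a power of two and $n\varepsilon\le c_0$, there is a deterministic partition $\mathcal J_1,\dots,\mathcal J_n$ of $\mathbb Z_M$ such that the independent matrices $G_i=\sum_{k\in\mathcal J_i}z_kz_k^*$ satisfy $\mathbb E\operatorname{tr}G_i^{-1}\le4\Lambda nS$.

### C. The Average CRLB

Assume $\varepsilon\le c_0/4$, and let $D=G-I=\sum_kD_k$. By Theorem 1, $G^{-1}$ is integrable. We use the exact identity

$$G^{-1}=I-D+D^2-D^3+D^2G^{-1}D^2. \tag{13}$$

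The main work is to bound the last term. We cut $D^2$ into pieces, each independent of some group in Lemma 4. Let $e_t$ be the coordinate vector of tap $t$.

*Step 1: The mean is diagonal.* Replacing $X(f)$ by $X(f-1)$ preserves the law of the pilot. It turns $G$ into $\Delta G\Delta^*$, where $\Delta=\operatorname{diag}(\omega^t)_{t\in T}$. Hence $\mathbb EG^{-1}$ commutes with a diagonal matrix that has distinct entries, so it is diagonal.

*Step 2: The polynomial terms.* The $D_k$ are independent and centered. Lemma 2 and $q_k(e_t)=1/M$ give

$$\mathbb ED=0,\qquad\mathbb ED^2=\gamma I,\qquad|(\mathbb ED^3)_{tt}|=\Big|\sum_k\mathbb E\,e_t^*D_k^3e_t\Big|\le C\varepsilon^2. \tag{14}$$

*Step 3: The pieces of $D^2$.* Take $n=4$ in Lemma 4 and write

$$D^2=\gamma I+\sum_{i,j=1}^4R_{ij},\qquad R_{ij}=\sum_{k\in\mathcal J_i,\ l\in\mathcal J_j}(D_kD_l-\mathbb ED_kD_l).$$

Fix a deterministic $v$. In $v^*R_{ij}e_t$, the summands indexed by $(k,l)$ and $(k',l')$ are uncorrelated unless $\{k,l\}=\{k',l'\}$. Therefore

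$$\mathbb E|v^*R_{ij}e_t|^2\le2\sum_{k,l}\mathbb E|v^*D_kD_le_t|^2.$$

By (12), the terms with $k=l$ sum to at most $C\varepsilon^2\|v\|^2/M$. For $k\ne l$, condition on $z_k$ and apply (12) to $D_l$. These terms sum to at most

$$\frac CM\sum_k\sum_{l\ne k}\mathbb E\,q_l(D_kv)\le\frac CM\sum_k\mathbb E\|D_kv\|^2=\frac{C\gamma}{M}\|v\|^2.$$

Since $0\le\gamma\le\varepsilon$, we conclude that

$$\mathbb E\big[R_{ij}e_te_t^*R_{ij}^*\big]\preceq\frac{C\varepsilon}{M}I. \tag{15}$$

*Step 4: The remainder.* Choose a group index $m\notin\{i,j\}$. Then $G^{-1}\preceq G_m^{-1}$, and $G_m$ is independent of $R_{ij}$. By (15) and Lemma 4,

$$\mathbb E\|G^{-1/2}R_{ij}e_t\|^2\le\frac{C\varepsilon}{M}\,\mathbb E\operatorname{tr}G_m^{-1}\le C\varepsilon^2.$$

Put $g_t=\mathbb E(G^{-1})_{tt}<\infty$. Summing over the sixteen pieces gives

$$0\le\mathbb E(D^2G^{-1}D^2)_{tt}\le2\gamma^2g_t+C\varepsilon^2.$$

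With (13) and (14), this yields $|g_t-1-\gamma|\le2\varepsilon^2g_t+C\varepsilon^2$. It follows first that $g_t\le C$, and then that $|g_t-1-\gamma|\le C\varepsilon^2$. By (1), we have proved the main result.

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $M$ divide $N$, let $T\subset\mathbb Z_N$ be any fixed set of $S$ delays, and let $M\ge CS$. Let the pilot be of type (i) or (ii) on all $N$ subcarriers. Then $\mathbb E(\phi_T^*\phi_T)^{-1}$ is finite and diagonal, and for every $t\in T$,

$$\left|\frac M{\sigma^2}\,\mathbb E\,\mathrm{CRLB}(h_t)-\Big(1+\frac SM-\kappa\frac SN\Big)\right|\le C\,\frac{S^2}{M^2}. \tag{16}$$

The i.i.d. Gaussian value of $\frac M{\sigma^2}\mathbb E\,\mathrm{CRLB}(h_t)$ is $1+S/M+O(S^2/M^2)$. To this order, no delay profile is penalized by the convolution structure or by the uniform ADC. Because the mean matrix is diagonal, (16) also holds for every unit-norm linear combination of the taps. This includes the normalized frequency response on each subcarrier.

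### D. The Probability of a Poor Pilot

Let $n$ be the largest power of two with $n\varepsilon\le c_0$, so that $n\ge4$ and $n>c_0/(2\varepsilon)$. Fix $\lambda\ge32\Lambda$. Call a group of Lemma 4 good if $\operatorname{tr}G_i^{-1}\le\lambda nS/2$. The groups are independent, and by Markov's inequality each is bad with probability at most $8\Lambda/\lambda$.

If $\mathcal I$ is a set of $n/2$ good groups, then convexity of the trace of the inverse gives

$$\operatorname{tr}G^{-1}\le\operatorname{tr}\Big(\sum_{i\in\mathcal I}G_i\Big)^{-1}\le\frac4{n^2}\sum_{i\in\mathcal I}\operatorname{tr}G_i^{-1}\le\lambda S.$$

The probability that no such set exists is at most $2^n(8\Lambda/\lambda)^{n/2}=(32\Lambda/\lambda)^{n/2}$. This proves the following.

**Theorem 3:** There are absolute constants $C,c>0$ such that, under the assumptions of Theorem 2, for all $\lambda\ge C$,

$$\mathbb P\Big(\mathrm{CRLB}(h_T)>\lambda\,\frac{\sigma^2S}{M}\Big)\le\Big(\frac C\lambda\Big)^{cM/S}.$$

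For type (i) pilots and the comb of Section III-A, inequality (4) shows that this probability is at least $(2\lambda S)^{-M/S}$. For these pilots, the order $M/S$ of the exponent is therefore the best that can hold for all delay profiles.

## V. A Counterexample near Critical Sampling

An i.i.d. complex Gaussian matrix with row energy $\varepsilon=S/M$ has $\mathbb E\operatorname{tr}G^{-1}=S/(1-\varepsilon)$. One might expect Theorem 1 to hold for Gaussian rows at every $\varepsilon<1$, with a constant depending on $\varepsilon$. We show that it does not. We build a block that amplifies noise with constant probability, and then cascade it.

*Step 1: One block.* Let $n$ be large and even, and let $\delta=n^{-2}$. Let $B$ have rows $0,\dots,n$ and columns $1,\dots,n$. Its only nonzero entries are the independent variables

$$B_{j-1,j}\sim\mathcal{CN}(0,\tfrac12-j\delta),\qquad B_{j,j}\sim\mathcal{CN}(0,\tfrac12+j\delta).$$

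Every column has total variance $1$, and every row has total variance at most $1-\delta$.

Define $u_1=1$ and $u_{j+1}=-u_jB_{j,j}/B_{j,j+1}$. Then $Bu$ vanishes outside rows $0$ and $n$. The increments of $\log|u_j|^2$ are i.i.d. symmetric variables of fixed positive finite variance, plus deterministic shifts of size $O(1/n)$. Consider the three independent events

$$|u_{n/2}|^2\ge e^{\sqrt n}|u_1|^2,\qquad|u_{n/2}|^2\ge e^{\sqrt n}|u_n|^2,\qquad|B_{0,1}|^2+|B_{n,n}|^2\le1.$$

Their probabilities are bounded below for large $n$, the first two by the central limit theorem. Hence there is an absolute $p>0$ such that, with probability at least $p$,

$$\|Bu\|^2\le e^{-\sqrt n}\|u\|^2. \tag{17}$$

*Step 2: The cascade.* Let $r=\lceil8(n+1)/p\rceil$. For positive integers $d$ and $m$, put $m_i=mr^{d-i}$ for $0\le i\le d$. Let $B^{(i)}$ be block diagonal with $m_i$ independent copies of $B$. For $i\ge1$, let $W^{(i)}$ be an $(n+1)m_i\times nm_{i-1}$ matrix with i.i.d. $\mathcal{CN}(0,\delta/(2nm_{i-1}))$ entries. Take all these matrices independent, and define $A$ by

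$$A(v_0,\dots,v_d)=\big(B^{(0)}v_0,\ B^{(1)}v_1+W^{(1)}v_0,\ \dots,\ B^{(d)}v_d+W^{(d)}v_{d-1}\big).$$

The matrix $A$ almost surely has full column rank. It has $S\le2nmr^d$ columns, each of total variance at least $1$. Each row has total variance at most $1-\delta/2$.

*Step 3: Many small singular values.* Let $m\to\infty$ with $n$ and $d$ fixed. The following two statements hold with probability tending to one.

First, by the law of large numbers, at least $pm_i/2$ blocks of each $B^{(i)}$ satisfy (17). Their vectors $u$ span a subspace $F_i$ of dimension at least $pm_i/2$, on which $\|B^{(i)}v\|^2\le e^{-\sqrt n}\|v\|^2$.

Second, each $W^{(i)}$ has a right inverse with range in $F_{i-1}$ and squared operator norm at most $3r/\delta$. To see this, put $k=(n+1)m_i$. The space $F_{i-1}$ is independent of $W^{(i)}$ and has dimension at least $4k$. The squared smallest singular value of a $k\times4k$ standard complex Gaussian matrix, divided by $k$, tends to $1$ in probability [19, Theorem 5.11]. On a $4k$-dimensional subspace of $F_{i-1}$, the squared smallest singular value of $W^{(i)}$ is thus at least $\frac23k\cdot\delta/(2nm_{i-1})\ge\delta/(3r)$.

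Given $v_d\in F_d$, use these right inverses to choose $v_{i-1}\in F_{i-1}$ with $W^{(i)}v_{i-1}=-B^{(i)}v_i$, for $i=d,\dots,1$. With $\nu=\delta e^{\sqrt n}/(3r)$, we have $\|v_{i-1}\|^2\le\|v_i\|^2/\nu$. The resulting vectors $v=(v_0,\dots,v_d)$ form a subspace of dimension at least $pm/2$, on which

$$\|Av\|^2=\|B^{(0)}v_0\|^2\le\nu^{-d}\|v\|^2.$$

By the min–max principle,

$$\frac1S\operatorname{tr}(A^*A)^{-1}\ge\frac p{4n}\Big(\frac\nu r\Big)^d.$$

Fix $n$ so large that $\nu>r$, then choose $d$ large, and finally choose $m$ large. With $\varepsilon_1=1-\delta/2$, we obtain the following.

**Theorem 4:** There is an absolute $\varepsilon_1<1$ such that $S^{-1}\mathbb E\operatorname{tr}(A^*A)^{-1}$ has no finite upper bound over the following class. The matrix $A$ has any number $S$ of columns, has full column rank almost surely, and has independent centered complex Gaussian entries, some possibly of variance zero. Its columns have total variance at least $1$, and its rows have total variance at most $\varepsilon_1$.

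Centered complex Gaussian rows satisfy (5) with absolute constants. The smallness assumption in Theorem 1 therefore cannot be replaced by an arbitrary bound below one.

## VI. Conclusions

A constant number of ADC samples per tap suffices for the random pilots of [1], with all subcarriers active, to match or improve on the average known-support CRLB of an i.i.d. Gaussian matrix, up to a relative error $O(S^2/M^2)$. This holds for every fixed on-grid delay profile and every integer DAC/ADC ratio.

The constants are not optimized and are much too large to cover small systems such as the one simulated in [1]. The results do not address guard bands, nonuniform sampling, or detection of the support. We also leave open whether, for Gaussian pilots, $M\ge(1+\delta)S$ always gives $\mathbb E\,\mathrm{CRLB}(h_T)\le C_\delta\,\sigma^2S/M$. The matrices of Theorem 4 are not convolutions, but they show that a proof would need more than independence of the rows and a bound on their energy.

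## References

[1] J. Meng, W. Yin, Y. Li, N. T. Nguyen, and Z. Han, "Compressive sensing based high-resolution channel estimation for OFDM system," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 1, 2012.

[2] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[3] R. W. Miller and C. B. Chang, "A modified Cramér–Rao bound and its applications," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[4] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.

[5] J. Romberg, "Compressive sensing by random convolution," *SIAM J. Imaging Sci.*, vol. 2, no. 4, 2009.

[6] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, no. 11, 2014.

[7] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, vol. 28, no. 6, 2018.

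[8] H. Rauhut, "Compressive sensing and structured random matrices," in *Theoretical Foundations and Numerical Methods for Sparse Recovery*. De Gruyter, 2010.

[9] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, no. 4, 2022.

[10] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

[11] F. Liu, Y. Xiong, Y.-F. Liu, J. Yang, C. Masouros, and S. Jin, "CP-OFDM achieves lower ranging CRB than frequency-spread waveforms in the large-sample regime," arXiv:2605.14451, 2026.

[12] J. Chen, "Nonconstant-modulus constellations are good enough for sensing with OFDM waveforms," arXiv:2611.19282, 2026.

[13] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

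[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. Innovations in Theoretical Computer Science*, 2015.

[15] M. Talagrand, *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[17] P. Brändén, "Hyperbolic polynomials and the Kadison–Singer problem," arXiv:1809.03255, 2018.

[18] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

[19] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
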